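# Duality for ε-variational inequalities in ℝⁿ without regularity conditions: the sharp dimension of the exceptional set for Hölder operators

Claude

*Autonomous unpublished manuscript*

**MSC:** 58E35, 90C46, 49N15, 28A78

**Keywords:** ε-variational inequalities; ε-subdifferential; perturbation theory; conjugate functions; Hausdorff dimension

**Abstract.** The duality theorem of Cioban and Csetnek for ε-variational inequalities requires a regularity condition. We measure what is lost when this condition is deleted, for problems in $\mathbb R^n$ given by a proper, convex and lower semicontinuous perturbation function. If $\varepsilon>0$ and the set-valued operator has a Borel graph, then primal and dual solvability are equivalent for almost every right-hand side. For single-valued, locally $\alpha$-Hölder operators we determine the largest possible Hausdorff dimension of the set of exceptional right-hand sides. It depends on the lineality $k$ of the convex term and equals $n-1$ for $k=0$, $n-\alpha/n$ for $k=1<n$, and $n$ for $2\le k<n$. If the primal problem is required to have an exact solution, the middle value becomes $n-\alpha/(n-(n-2)\alpha)$. In the extremal examples the dual problem is unsolvable for every tolerance.

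## 1. Introduction

Mosco [1] showed in 1972 that a variational inequality with a convex term has a dual, written with the conjugate function and the inverse operator, and that the two are solvable together. Kum, Kim and Lee [2] carried this over to approximate solutions. We recall their scheme with a right-hand side $z\in\mathbb R^n$, that is, with the operator $F$ replaced by $F-z$:

$$
\begin{array}{ll}
(\mathrm{VI})^{f,A}_{\varepsilon,z} & \text{Find } \bar x\in\mathbb R^n \text{ and } v\in F(\bar x) \text{ such that}\\
& \langle v-z,x-\bar x\rangle\ge f(A\bar x)-f(Ax)-\varepsilon\quad\forall x\in\mathbb R^n,\\[4pt]
(\mathrm{DVI})^{f,A}_{\varepsilon,z} & \text{Find } \bar y\in\mathbb R^m \text{ and } w\in A(F^{-1}(z-A^*\bar y)) \text{ such that}\\
& \langle w,y-\bar y\rangle\le f^*(y)-f^*(\bar y)+\varepsilon\quad\forall y\in\mathbb R^m.
\end{array}
$$

Here $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is arbitrary, $A:\mathbb R^n\to\mathbb R^m$ is linear, and $f$ is proper, convex and lower semicontinuous. By [2], solvability of the two problems is equivalent when $\operatorname{Im}A$ meets $\operatorname{ri}\operatorname{dom}f$.

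Cioban and Csetnek [3] extended the scheme to a perturbation function $\Phi$ on locally convex spaces. They weakened the regularity condition and showed that it is needed only to pass from the primal problem to the dual one. This passage rests on an ε-subdifferential formula, whose validity for all ε is equivalent to a closedness condition by Boţ and Grad [4]; see also [5]. So there is little room for weaker conditions if all operators and tolerances are to be covered. For convex optimization, Scott [6] removes regularity conditions by changing the dual problem.

In this paper we keep the dual problem, delete the regularity condition, and ask for how many right-hand sides the conclusion fails. For $0\le\varepsilon\le\eta$ with $\eta>0$, let $E_{\varepsilon,\eta}$ be the set of $z\in\mathbb R^n$ for which the primal problem is solvable with tolerance $\varepsilon$, but the dual one is not solvable with tolerance $\eta$. The duality theorem itself corresponds to $\varepsilon=\eta$.

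We first prove that $E_{\varepsilon,\eta}$ is Lebesgue null whenever $\Phi$ is proper, convex and lower semicontinuous and $F$ has a Borel graph. Our main result gives the size of this null set in the worst case. Let $k$ be the lineality of the convex term $\Phi(\cdot,0)$. In the scheme above, $k=\dim\ker A$ if $\operatorname{epi}f$ contains no line. For $0<\alpha\le1$, the maximum of $\dim_HE_{\varepsilon,\eta}$ over all such $\Phi$ of lineality $k$ and all locally $\alpha$-Hölder maps $F:\mathbb R^n\to\mathbb R^n$ is as follows (Theorems 3.2, 3.4 and 4.4).

| Lineality | $0<\varepsilon\le\eta$ | $0=\varepsilon<\eta$ |
|---|---|---|
| $k=0$ | $n-1$ | $n-1$ |
| $k=1<n$ | $n-\dfrac{\alpha}{n}$ | $n-\dfrac{\alpha}{n-(n-2)\alpha}$ |
| $2\le k<n$ | $n$ | $n$ |

For $k=n$ the set is empty. For Lipschitz operators the middle row reads $n-\frac1n$ and $n-\frac12$. Every entry is attained within the scheme of [2], by one explicit pair $(f,A)$ for each $n$ and $k$, and no enlargement of the dual tolerance repairs these examples. For $C^\infty$ operators the dimension is always at most $n-1$, but this is false for $C^{n-1}$ operators when $n\ge2$.

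For constant $F$, the almost everywhere statement follows from the classical fact that a convex function agrees with its closure off the relative boundary of its domain [7]. For general $F$, every point $x$ contributes its own set of bad right-hand sides, and these sets may together fill an open set. One must therefore compare different primal points. The generic duality theorems of conic programming [8,9] perturb the constraints as well, whereas here $\Phi$ is fixed. The generic nondegeneracy theorems [10,11] concern exact solutions of optimization problems. To our knowledge, neither the almost everywhere statement for general operators nor the dimension formulae have appeared before.

Several tools come from fractal geometry. Our covering argument is modelled on the estimate for graphs of Hölder functions in [12]. The extremal sets for $k=1$ are variants of self-affine carpets [13], and the operators are built by the nested cube method of Whitney [14] and Kaufman [15]. General results on covering a set by a Hölder image are given in [16]; we must also control where the rest of the image lies. Our examples resemble visible parts of compact sets, but the estimates in [17,18] hold for almost every viewpoint or direction, while our direction is fixed by the data.

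## 2. Preliminaries

Throughout, $Y$ is a real separated locally convex space and $\Phi:\mathbb R^n\times Y\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. We assume that $\varphi:=\Phi(\cdot,0)$ is proper, since otherwise neither problem below is solvable. For $F:\mathbb R^n\rightrightarrows\mathbb R^n$, $z\in\mathbb R^n$ and $\varepsilon,\eta\ge0$, we consider, following [3],

$$
\begin{array}{ll}
(\mathrm{VI})^{\Phi}_{\varepsilon,z} & \text{Find } \bar x\in\operatorname{dom}\varphi \text{ and } v\in F(\bar x) \text{ such that}\\
& \langle v-z,x-\bar x\rangle\ge \Phi(\bar x,0)-\Phi(x,0)-\varepsilon\quad\forall x\in\mathbb R^n,\\[4pt]
(\mathrm{DVI})^{\Phi}_{\eta,z} & \text{Find } (\bar x^*,\bar y^*)\in\operatorname{dom}\Phi^* \text{ and } w\in F^{-1}(z-\bar x^*) \text{ such that}\\
& \langle w,x^*-\bar x^*\rangle\le \Phi^*(x^*,y^*)-\Phi^*(\bar x^*,\bar y^*)+\eta\quad\forall (x^*,y^*)\in\mathbb R^n\times Y^*.
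\end{array}
$$

If $\Phi(x,y)=f(Ax+y)$, then $\Phi^*(x^*,y^*)$ equals $f^*(y^*)$ for $x^*=A^*y^*$ and $+\infty$ otherwise. This gives the pair in the Introduction.

Let $P_\varepsilon$ and $D_\eta$ be the sets of $z$ for which the respective problems are solvable, so that $E_{\varepsilon,\eta}=P_\varepsilon\setminus D_\eta$. Put
$$G(x,p)=\varphi(x)+\varphi^*(p)-\langle p,x\rangle .$$
Then $p\in\partial_\varepsilon\varphi(x)$ if and only if $G(x,p)\le\varepsilon$. From the definitions and the equality $\Phi^{**}=\Phi$ we get

$$z\in P_\varepsilon\iff \exists\,x,p:\quad z\in F(x)+p,\quad G(x,p)\le\varepsilon, \tag{1}$$

$$z\in D_\eta\iff \exists\,x,p,y^*:\quad z\in F(x)+p,\quad \varphi(x)+\Phi^*(p,y^*)-\langle p,x\rangle\le\eta. \tag{2}$$

Let $V$ be the linear subspace parallel to $\operatorname{aff}\operatorname{dom}\varphi^*$. The *lineality* of $\varphi$ is $k=n-\dim V$ (see [7, Theorem 13.4]). We write $\operatorname{pr}_V$ and $\operatorname{pr}_{V^\perp}$ for the orthogonal projections. The second has a constant value $\bar p$ on $\operatorname{dom}\varphi^*$, so $\varphi(x+u)=\varphi(x)+\langle\bar p,u\rangle$ for all $u\in V^\perp$.

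For $\eta>0$ we define
$$W_\eta=\bigcup\{F(x)+p:\ p\in\operatorname{ri}\operatorname{dom}\varphi^*,\ G(x,p)<\eta\}.$$

**Lemma 2.1.** *For $\eta>0$ we have $W_\eta\subseteq D_\eta\subseteq P_\eta$.*

**Proof.** The function $h(p)=\inf_{y^*}\Phi^*(p,y^*)$ is convex, and $h^*=\Phi^{**}(\cdot,0)=\varphi$. Hence $h$ is proper and its closure is $\varphi^*$. Thus $h\ge\varphi^*$, with equality on $\operatorname{ri}\operatorname{dom}\varphi^*$ by [7, Theorem 7.4 and Corollary 7.4.1]. Both inclusions now follow from (1) and (2). □

A *Lipschitz hypersurface* of a Euclidean space is the graph of a Lipschitz function over a hyperplane. In dimension one it is a point. The following criterion is classical.

**Lemma 2.2.** *Let $Z$ be a subset of a Euclidean space of positive dimension. Suppose that for each $z\in Z$ there is a nonempty open set $U$ with $(z+\tau U)\cap Z=\emptyset$ for all $0<\tau\le1$. Then $Z$ is covered by countably many Lipschitz hypersurfaces.*

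**Proof.** Sort the points into countably many classes by choosing in $U$ a closed ball with rational centre $e\ne0$ and rational radius $\kappa>0$. If two points of one class differ by $\tau e+w$, where $w\perp e$ and $|\tau|\le1$, then $\kappa|\tau|\le\|w\|$. Each class therefore splits into countably many Lipschitz graphs over subsets of $e^\perp$, and these extend to $e^\perp$. □

We use the following properties of the Hausdorff dimension $\dim_H$ (see [19]).

- The dimension of a countable union is the supremum of the dimensions.
- If $Z$ can be covered by $C\delta^{-d}$ cubes of side $\delta$ for all small $\delta$, then $\dim_HZ\le d$.
- For $Z\neq\emptyset$, $\dim_H(Z\times[0,1]^j)=\dim_HZ+j$.
- If $Z$ carries a Borel probability measure which gives mass at most $C\delta^d$ to each Borel set of diameter $\delta$, then $\dim_HZ\ge d$. This is the *mass distribution principle*.

The letter $C$ denotes a constant that may change from line to line.

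## 3. Duality outside an exceptional set

In this section $0\le\varepsilon\le\eta$ and $\eta>0$, and no regularity condition is assumed. The first lemma shows that a small displacement of the right-hand side makes the dual problem solvable, even if the primal point moves by a proportional amount.

**Lemma 3.1.** *The set $\{(x,p):G(x,p)\le\eta\}$ is a countable union of sets $\Gamma$ with the following properties. The quantities $x$, $p$ and $\varphi(x)$ are bounded on $\Gamma$. Moreover, there are $e\in V$ and $\kappa>0$, depending on $\Gamma$, such that*
$$F(\hat x)+p+\tau e+w\subseteq W_\eta \tag{3}$$
*whenever $(x,p)\in\Gamma$, $0<\tau\le1$, $w\in V$ and*
$$\|w\|\le\kappa\tau,\qquad\|\hat x-x\|\le\kappa\tau,\qquad\varphi(\hat x)\le\varphi(x)+\kappa\tau. \tag{4}$$

**Proof.** Let $M_0$ be a countable dense subset of $M=\operatorname{aff}\operatorname{dom}\varphi^*$, and suppose $G(x,p)\le\eta$. The convex function $G(x,\cdot)$ has infimum $\varphi(x)-\varphi^{**}(x)=0$. It has the same infimum on the relative interior of its domain, where it is continuous [7, Corollary 7.3.1 and Theorem 10.1]. Hence there are $c\in M_0$ and a rational $\rho>0$ such that
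$$B:=\{c'\in M:\|c'-c\|\le2\rho\}\subseteq\operatorname{ri}\operatorname{dom}\varphi^*,\qquad G(x,\cdot)\le\eta/2\ \text{ on }B.$$
Choose $p_0\in M_0$ with $\|p-p_0\|\le\rho$, and an integer $R$ exceeding $\|x\|$, $\|p\|$, $|\varphi(x)|$ and $\|c\|+2\rho$. Let $\Gamma$ consist of all pairs that admit the same quadruple $(c,\rho,p_0,R)$. There are countably many quadruples. Put
$$e=c-p_0,\qquad\kappa=\min\Big\{\rho,\frac{\eta}{4(1+R)}\Big\}.$$

Assume (4). The point $\hat p=p+\tau e+w$ equals $(1-\tau)p+\tau c'$, where $c'=c+(p-p_0)+w/\tau\in B$. Therefore $\hat p\in\operatorname{ri}\operatorname{dom}\varphi^*$, $\|\hat p\|\le R$ and $G(x,\hat p)\le(1-\tau/2)\eta$. It follows that
$$G(\hat x,\hat p)\le G(x,\hat p)+(1+R)\kappa\tau\le(1-\tau/4)\eta<\eta,$$
which proves (3). □

**Theorem 3.2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be arbitrary.*

(i) *If $k=n$, then $E_{\varepsilon,\eta}=\emptyset$.*

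(ii) *If $k<n$, the intersection of $E_{\varepsilon,\eta}$ with any translate of $V$ is covered by countably many Lipschitz hypersurfaces of that translate. In particular, $\dim_HE_{\varepsilon,\eta}\le n-1$ if $k=0$.*

(iii) *If the graph of $F$ is Borel, then $E_{\varepsilon,\eta}$ is Lebesgue null.*

**Proof.** By Lemma 2.1, $E_{\varepsilon,\eta}\subseteq Z:=P_\eta\setminus W_\eta$. For $z\in P_\eta$, Lemma 3.1 with $\hat x=x$ gives
$$z+\tau U\subseteq W_\eta\quad(0<\tau\le1),\qquad U=\{e+w:w\in V,\ \|w\|<\kappa\}.$$
If $V=\{0\}$, this says that $z\in W_\eta$, which proves (i). Otherwise Lemma 2.2 applies to the intersection of $Z$ with each translate of $V$, which proves (ii).

In case (iii), $P_\eta$ and $W_\eta$ are continuous images of Borel subsets of $\mathbb R^{3n}$. They are thus analytic, and so Lebesgue measurable [20, Section 2.2]. Hence $Z$ is measurable. It is either empty or has null sections parallel to $V$, and Fubini's theorem applies. □

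**Remark 3.3.** Apply (iii) with $\varepsilon=\eta$ running through the positive rationals. For an operator with Borel graph and almost every $z$, the infimum of the tolerances for which the primal problem is solvable equals the corresponding infimum for the dual problem.

For $k\ge1$, part (ii) gives no relation between different translates of $V$. When $k=1$, the intermediate value theorem supplies one. For $n\ge2$ and $0<\alpha\le1$, put
$$\beta=\begin{cases}n&\text{if }\varepsilon>0,\\ n-(n-2)\alpha&\text{if }\varepsilon=0.\end{cases} \tag{5}$$
In both cases $\beta\ge2>\alpha$.

**Theorem 3.4.** *Let $k=1<n$, and let $F:\mathbb R^n\to\mathbb R^n$ be locally $\alpha$-Hölder, where $0<\alpha\le1$. Then*
$$\dim_HE_{\varepsilon,\eta}\le n-\frac\alpha\beta .$$

**Proof.** Fix $\Gamma$, $e$ and $\kappa$ from Lemma 3.1. It suffices to estimate the dimension of the bounded set
$$\{F(x)+p:(x,p)\in\Gamma,\ G(x,p)\le\varepsilon\}\setminus W_\eta. \tag{6}$$
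If $e=0$, this set is empty by (3). So let $e\ne0$, let $u$ be a unit vector spanning $V^\perp$, and write
$$z=se+q+tu,\qquad s,t\in\mathbb R,\quad q\in V':=V\cap e^\perp .$$
Note that $\dim V'=n-2$. We may restrict ourselves to a part $Z$ of (6) on which $s$ varies by at most $1$. For each $z\in Z$, fix a representation $z=F(x_z)+p_z$ as in (6).

Let $0<\rho<1$, $\sigma=\rho^\alpha$ and $\delta=\rho^\beta$, so that $\delta\le\rho\le\sigma$. The constants below do not depend on $\rho$. Partition $\mathbb R^{n+1}$ into half-open cubes $Q$ of side $\rho$, and $V'$ into half-open cubes $J$ of side $\sigma$. For $n=2$ the only cube is $J=\{0\}$. We say that $z\in Z$ *uses* the pair $(J,Q)$ if $q\in J$ and $(x_z,\varphi(x_z))\in Q$. Since $Z$ is bounded, at most $C\sigma^{2-n}$ cubes $J$ occur.

*Step 1. At most $C\sigma^{2-n}\delta^{-1}$ pairs are used.*

Suppose $\varepsilon>0$. The points $(x_z,\varphi(x_z))$ lie in a bounded part of the boundary of the closed convex set $\operatorname{epi}\varphi\subseteq\mathbb R^{n+1}$. This part is contained in the image of a large sphere under the metric projection onto $\operatorname{epi}\varphi$, which is nonexpansive. Hence it meets at most $C\rho^{-n}=C\delta^{-1}$ cubes $Q$, and the claim follows.

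Suppose $\varepsilon=0$, so that $\sigma^{2-n}\delta^{-1}=\rho^{-n}$ and $p_z\in\partial\varphi(x_z)$. Divide $Z$ into at most $C\rho^{-n}$ classes, on each of which $x_z+p_z$ varies by at most $\rho$. For $z,\tilde z$ in one class, the monotonicity of $\partial\varphi$ gives
$$\|x_z-x_{\tilde z}\|^2+\|p_z-p_{\tilde z}\|^2\le\rho^2 .$$
The subgradient inequalities then give $|\varphi(x_z)-\varphi(x_{\tilde z})|\le C\rho$, and Hölder continuity gives $\|z-\tilde z\|\le C\sigma$. So each class uses at most $C$ pairs.

*Step 2. Comparison of two exceptional points.*

Since $Q\cap\operatorname{epi}\varphi$ is convex and $F$ is continuous, the set
$$I_Q=\{\langle F(x)+\bar p,u\rangle:(x,\lambda)\in Q\cap\operatorname{epi}\varphi\}$$
is an interval. If $z$ uses $(J,Q)$, then $t\in I_Q$. We claim that, for such $z$ and for $\tilde z=\tilde se+\tilde q+\tilde tu\in Z$,
$$\tilde q\in J,\quad\tilde t\in I_Q\quad\Longrightarrow\quad\tilde s-s\le C\sigma. \tag{7}$$

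Choose $(\hat x,\lambda)\in Q\cap\operatorname{epi}\varphi$ with $\langle F(\hat x)+\bar p,u\rangle=\tilde t$, and put $\tau=\tilde s-s\le1$. Since $\tilde t-t=\langle F(\hat x)-F(x_z),u\rangle$, we have
$$\tilde z=F(\hat x)+p_z+\tau e+w,\qquad w=\tilde q-q+\operatorname{pr}_V\big(F(x_z)-F(\hat x)\big)\in V .$$
Each of $\|w\|$, $\|\hat x-x_z\|$ and $\varphi(\hat x)-\varphi(x_z)$ is at most $C_1\sigma$, for some constant $C_1>0$. If $\tau\ge C_1\sigma/\kappa$, then (4) holds and $\tilde z\in W_\eta$, a contradiction. This proves (7).

*Step 3. The covering.*

Fix a cube $J$ that occurs, and let $N_J$ be the number of used pairs $(J,Q)$. Take a fixed bounded interval containing all values of $t$ on $Z$. Cut it at the multiples of $\delta$ and at the endpoints of the corresponding $N_J$ intervals $I_Q$, treating the cut points as separate pieces. We obtain at most $C(N_J+\delta^{-1})$ pieces of length at most $\delta$. Each piece is contained in or disjoint from each of these intervals $I_Q$.

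Suppose that $z,\tilde z\in Z$ have $q,\tilde q\in J$ and that $t,\tilde t$ lie in the same piece. Then (7) applies in both directions, so $|s-\tilde s|\le C\sigma$. Summing over $J$ and using Step 1, we cover $Z$ by $C\sigma^{2-n}\delta^{-1}$ boxes, each with one side $\delta$ and $n-1$ sides $C\sigma$. Therefore $Z$ is covered by
$$C\sigma^{2-n}\delta^{-1}(\sigma/\delta)^{n-1}=C\sigma\delta^{-n}=C\delta^{-(n-\alpha/\beta)}$$
cubes of side $\delta$. □

For very smooth operators there is a bound valid for every lineality. We use Federer's form of Sard's theorem [20, Theorem 3.4.3]: if $H$ is a $C^r$ map from $\mathbb R^d$ to a Euclidean space, $r\ge1$ and $0\le j<d$, then the image of $\{\operatorname{rank}DH\le j\}$ has Hausdorff dimension at most $j+(d-j)/r$.

**Proposition 3.5.** *If $F:\mathbb R^n\to\mathbb R^n$ is of class $C^r$ for an integer $r\ge1$, then $\dim_HE_{\varepsilon,\eta}\le n-1+n/r$. In particular, $\dim_HE_{\varepsilon,\eta}\le n-1$ if $F$ is of class $C^\infty$.*

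**Proof.** By Theorem 3.2 we may assume $1\le k<n$. Put $L=\operatorname{aff}\operatorname{dom}\varphi$, so that $k\le\dim L\le n$, and let $H=\operatorname{pr}_{V^\perp}\circ F|_L$. The critical values of $H$ have dimension at most $k-1+n/r$. Hence the points $z$ for which $\operatorname{pr}_{V^\perp}z-\bar p$ is a critical value form a set of dimension at most $n-1+n/r$.

Let $z=F(x)+p$ be any other point of $E_{\varepsilon,\eta}$, with $(x,p)$ in a set $\Gamma$ from Lemma 3.1. Then $DH(x)$ is surjective. Choose an open ball $B$ of the space $L-x$ such that $\varphi$ is bounded on $x+B$. By convexity, $\varphi\le\varphi(x)+C\lambda$ on $x+\lambda B$ for $0<\lambda\le1$.

As $\lambda\downarrow0$, the maps $d\mapsto(H(x+\lambda d)-H(x))/\lambda$ converge to $DH(x)$ in $C^1(B)$. The inverse function theorem therefore gives an open ball $B'\subseteq V^\perp$ such that $H(x)+\lambda B'\subseteq H(x+\lambda B)$ for all small $\lambda>0$.

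Let $b\in B'$ and $w'\in V$ with $\|w'\|<1$. Choose $\hat x\in x+\lambda B$ with $H(\hat x)=H(x)+\lambda b$. For every $N>0$,
$$z+\lambda(Ne+w'+b)=F(\hat x)+p+\lambda Ne+w,$$
where $w=\lambda w'+\operatorname{pr}_V(F(x)-F(\hat x))$ has norm at most $C\lambda$, with $C$ independent of $N$. Fix $N$ large. Then (4) holds with $\tau=\lambda N$ for all small $\lambda$, so the displayed point lies in $W_\eta$. The vectors $Ne+w'+b$ fill an open subset of $\mathbb R^n$. By Lemma 2.2, the points $z$ under consideration lie on countably many Lipschitz hypersurfaces. □

## 4. Sharpness of the estimates

### 4.1. A composition with a linear operator

Fix $0\le k<n$. Define $A:\mathbb R^n\to\mathbb R^{n-k+1}$ by $Ax=(0,x_1,\dots,x_{n-k})$, and let
$$f(y_0,\dots,y_{n-k})=\begin{cases}-2\sqrt{y_0y_1}&\text{on }[0,\infty)^2\times[0,1]^{n-k-1},\\+\infty&\text{elsewhere.}\end{cases} \tag{8}$$
This variant of a familiar duality gap example is proper, convex and lower semicontinuous. Take $\Phi(x,y)=f(Ax+y)$. Then $\varphi$ is the indicator function of the box
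$$[0,\infty)\times[0,1]^{n-k-1}\times\mathbb R^k,$$
and it has lineality $k$.

We write $z''$ for the last $k$ coordinates of $z\in\mathbb R^n$. For $Z\subseteq\mathbb R^n$, put
$$\Omega(Z)=\{v\in\mathbb R^n:\ v_1\le z_1\text{ for all }z\in Z\text{ with }z''=v''\}.$$
We also write $E_{\varepsilon,\infty}=P_\varepsilon\setminus\bigcup_{\eta\ge0}D_\eta$.

**Lemma 4.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ and $\varepsilon\ge0$.*

(i) *If $z\in D_\eta$ for some $\eta\ge0$, then $F(x)''=z''$ and $F(x)_1>z_1$ for some $x$.*

(ii) *If $Z\subseteq F([0,1]^n)$ and $F(\mathbb R^n)\subseteq\Omega(Z)$, then*
$$Z+\big(\{0\}\times[0,\varepsilon/n]^{n-k-1}\times\{0\}^k\big)\subseteq E_{\varepsilon,\infty}.$$

**Proof.** (i) By (2), $z=F(x)+A^*y^*$ with $f^*(y^*)<\infty$. Testing the conjugate at $(1,t,0,\dots,0)$ gives $f^*(y^*)\ge y_0^*+ty_1^*+2\sqrt t$ for all $t\ge0$. Hence $y_1^*<0$. The assertion follows from $A^*y^*=(y_1^*,\dots,y_{n-k}^*,0,\dots,0)$.

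(ii) Let $x\in[0,1]^n$, and let $p$ belong to the second summand. Then
$$G(x,p)=\sum_{i=2}^{n-k}p_i(1-x_i)\le\varepsilon .$$
So the displayed set lies in $P_\varepsilon$. Adding $p$ changes neither $z_1$ nor $z''$, so by (i) this set meets no $D_\eta$. □

### 4.2. Construction of the operators

Divide $\mathbb N=\{1,2,\dots\}$ into consecutive blocks. The $j$th block consists of $nj$ *free* positions followed by $3n$ other positions. The first $j$ blocks have total length
$$b_j=n\big(j(j+1)/2+3j\big),$$
and only $O(\sqrt i)$ of the first $i$ positions are not free. Let $\Sigma$ be the set of sequences $\omega\in\{0,1\}^{\mathbb N}$ that vanish at all positions which are not free.

**Lemma 4.2.** *Let $\alpha>0$, $\Omega\subseteq\mathbb R^n$ and $\zeta:\Sigma\to\mathbb R^n$. Suppose that, whenever $\omega,\tilde\omega\in\Sigma$ agree in the first $i\ge0$ positions, $\zeta(\omega)$ and $\zeta(\tilde\omega)$ are joined by a path in $\Omega$ consisting of at most three segments and having length at most $C2^{-\alpha i/n}$. Then there is a bounded map $F:\mathbb R^n\to\Omega$ with $\zeta(\Sigma)\subseteq F([0,1]^n)$. It is $\alpha$-Hölder if $\alpha\le1$, and of class $C^\alpha$ if $\alpha$ is an integer.*

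**Proof.** The cube of generation $0$ is $Q_0=[0,1]^n$. Divide each cube of generation $j-1$ into $2^{nj}$ equal cubes, and shrink each of these about its centre by the factor $1/3$. The resulting closed cubes form generation $j$. Their side is $\rho_j=3^{-j}2^{-j(j+1)/2}$, and
$$2^{-b_{j-1}/n}=8(3/4)^j\rho_j. \tag{9}$$
Label them bijectively by the possible contents of the first $j$ blocks, so that the label of a cube $Q$ extends that of its parent $Q^-$. Let $z_Q$ be the value of $\zeta$ at the label of $Q$ followed by zeros.

Let $Q$ have generation $j\ge1$. By (9), there is a path in $\Omega$ from $z_{Q^-}$ to $z_Q$ with consecutive edge vectors $d_1,d_2,d_3$ of norm at most $C(3/4)^{\alpha j}\rho_j^\alpha$. Parametrize it by
$$\gamma_Q(\tau)=z_{Q^-}+\sum_{\nu=1}^3\chi(3\tau-\nu+1)\,d_\nu,\qquad0\le\tau\le1,$$
where $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

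Let $\theta_Q:\mathbb R^n\to[0,1]$ be a rescaled copy of a fixed smooth function, equal to $1$ on $Q$ and supported in the interior of the concentric cube $3Q\subseteq Q^-$. Put
$$\Psi_j=\sum_{Q\text{ of generation }j}(\gamma_Q\circ\theta_Q-z_{Q^-}),\qquad F=z_{Q_0}+\sum_{j\ge1}\Psi_j .$$
The terms of $\Psi_j$ have disjoint supports, so
$$\|D^\nu\Psi_j\|_\infty\le C_\nu(3/4)^{\alpha j}\rho_j^{\alpha-\nu}\qquad(\nu=0,1,\dots).$$
The series therefore converges uniformly, and it converges in $C^\alpha$ if $\alpha$ is an integer. If $\alpha\le1$, the cases $\nu=0,1$ give
$$\|\Psi_j(x)-\Psi_j(\tilde x)\|\le C(3/4)^{\alpha j}\|x-\tilde x\|^\alpha,$$
so $F$ is $\alpha$-Hölder.

On a cube $Q$ of generation $j$ we have $z_{Q_0}+\Psi_1+\dots+\Psi_j=z_Q$. Hence $F(x)=\zeta(\omega)$ if $x$ is the common point of the cubes labelled by the initial parts of $\omega$. If $x$ lies in a cube $Q$ but in none of its children, then $F(x)$ equals $z_Q$ or lies on the path to one of the children. Outside $Q_0$ we have $F=z_{Q_0}$. In all cases $F(x)\in\Omega$. □

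We apply this lemma to maps which distribute the digits of $\omega$ among the coordinates. With the convention $\omega_0=0$, they have the form
$$\zeta_\nu(\omega)=\sum_{l\ge1}\omega_{\pi_\nu(l)}2^{-l}\qquad(1\le\nu\le n), \tag{10}$$
where the $\pi_\nu(l)$ are integers with $0\le\pi_\nu(l)\le Cl$. We put
$$Z_\zeta=\{z\in\zeta(\Sigma):z_n\text{ is not a dyadic rational}\}.$$

**Lemma 4.3.** *Suppose that the set $\{\pi_\nu(j):\nu\le n,\ j\le l\}$ has $dl+o(l)$ elements as $l\to\infty$, and that the range of $\pi_n$ contains infinitely many free positions. Then $\dim_HZ_\zeta\ge d$.*

**Proof.** Choose the free digits independently and uniformly, and let $\mu$ be the distribution of $\zeta(\omega)$. Each value of $\zeta_n$ has probability zero, so $\mu(Z_\zeta)=1$.

A set of diameter at most $2^{-l}$ is compatible with at most $3^n$ choices of the first $l$ digits of all coordinates. Each choice that occurs prescribes $dl+o(l)$ digits of $\omega$, and only $O(\sqrt l)$ of these are not free. So the set has measure at most $3^n2^{-dl+o(l)}$. The mass distribution principle applies with every exponent below $d$. □

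**Theorem 4.4.** *Let $0\le k<n$, $0<\alpha\le1$ and $\varepsilon\ge0$, and let $(f,A)$ be the pair of Section 4.1. There is an $\alpha$-Hölder map $F:\mathbb R^n\to\mathbb R^n$, of class $C^1$ if $\alpha=1$, such that*
$$\dim_HE_{\varepsilon,\infty}=\begin{cases}n-1&\text{if }k=0,\\ n-\alpha/\beta&\text{if }k=1,\\ n&\text{if }k\ge2,\end{cases}$$
*where $\beta$ is given by (5). The set $E_{\varepsilon,\eta}$ has the same dimension for every $\eta>0$ with $\eta\ge\varepsilon$.*

**Proof.** Since $E_{\varepsilon,\infty}\subseteq E_{\varepsilon,\eta}$, Theorems 3.2 and 3.4 leave only the lower bounds for $E_{\varepsilon,\infty}$ to be proved.

*The case $k=0$.* Take $F=0$. If $z_1=0$, then $\langle z,\cdot\rangle$ attains its maximum on $\operatorname{dom}\varphi$, so $z\in P_0$. By Lemma 4.1(i), this hyperplane lies in $E_{\varepsilon,\infty}$.

*The case $k=1$.* Say that $S\subseteq\mathbb N$ has *rate* $\theta>0$ if $|S\cap[1,i]|=\theta i+O(1)$. Its $l$th element is then $S(l)=l/\theta+O(1)$. For $0<\theta'<\theta$, the subset $\{S(\lceil l\theta/\theta'\rceil):l\ge1\}$ has rate $\theta'$, and its complement in $S$ has rate $\theta-\theta'$. Write
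$$\xi_S(\omega)=\sum_{l\ge1}\omega_{S(l)}2^{-l}.$$

If $\varepsilon>0$, put $T=\mathbb N$ and $q(\omega)=0\in\mathbb R^{n-2}$. If $\varepsilon=0$, choose disjoint sets $S_2,\dots,S_{n-1}$ of rate $\alpha/n$, let $T$ be the complement of their union, and put $q=(\xi_{S_2},\dots,\xi_{S_{n-1}})$. In both cases $T$ has rate $\beta/n$. Choose $S\subseteq T$ of rate $\alpha/n$, and define
$$\zeta=(\xi_S,\ q,\ \xi_T),\qquad Z=Z_\zeta .$$

The first $l$ elements of $S$ and the first $l$ elements of $T$ have $\alpha l/\beta+O(1)$ elements in common. Lemma 4.3 therefore gives
$$\dim_HZ\ge\begin{cases}2-\alpha/\beta&\text{if }\varepsilon>0,\\ n-\alpha/\beta&\text{if }\varepsilon=0.\end{cases} \tag{11}$$

We verify the hypothesis of Lemma 4.2 for $\Omega=\Omega(Z)$. Let $\omega,\tilde\omega$ agree in the first $i$ positions, and write $\zeta(\omega)=(s,q,t)$ and $\zeta(\tilde\omega)=(\tilde s,\tilde q,\tilde t)$. Let $s_0\le\min\{s,\tilde s\}$ be the value of $\xi_S$ at these $i$ common digits followed by zeros. The path
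$$(s,q,t)\ \to\ (s_0,q,t)\ \to\ (s_0,\tilde q,\tilde t)\ \to\ (\tilde s,\tilde q,\tilde t)$$
has length at most $C2^{-\alpha i/n}$.

Let $\zeta(\hat\omega)=(\hat s,\hat q,\hat t)\in Z$. The binary expansion of $\hat t$ is unique. If $\hat t=t$, then $\hat\omega=\omega$ on $T\supseteq S$, so $\hat s=s$. Thus the first segment lies in $\Omega(Z)$, and likewise the third. If $\hat t$ lies between $t$ and $\tilde t$, it lies in the closed dyadic interval given by their $|T\cap[1,i]|$ common initial digits. Then $\hat\omega=\omega$ on $T\cap[1,i]$, so $\hat s\ge s_0$. Thus the middle segment also lies in $\Omega(Z)$.

Lemma 4.2 now gives an operator $F$ to which Lemma 4.1(ii) applies. If $\varepsilon=0$, then $Z\subseteq E_{\varepsilon,\infty}$. If $\varepsilon>0$, then $Z$ lies in the $(s,t)$-plane, and $E_{\varepsilon,\infty}$ contains its product with an $(n-2)$-dimensional cube. In both cases (11) yields $\dim_HE_{\varepsilon,\infty}\ge n-\alpha/\beta$.

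*The case $k\ge2$.* Here $n\ge3$. A bounded Lipschitz map is $\alpha$-Hölder for all $\alpha\le1$, so we may assume $\alpha=1$. In (10), take $\pi_\nu(l)=n(l-1)+\nu$, except that at the squares we put
$$\pi_{n-1}(j^2)=0,\qquad\pi_n(j^2)=\pi_1(j)\qquad(j\ge1).$$
By Lemma 4.3, $Z=Z_\zeta$ has dimension $n$. The first exception places all values of $\zeta_{n-1}$ in a Lebesgue null set $\Lambda\subseteq\mathbb R$. The second records every digit of $\zeta_1$ in $\zeta_n$. By uniqueness of the binary expansion,
$$z\in\zeta(\Sigma),\quad\hat z\in Z,\quad\hat z_n=z_n\quad\Longrightarrow\quad\hat z_1=z_1. \tag{12}$$

Let $\omega,\tilde\omega$ agree in the first $i$ positions, and put $z=\zeta(\omega)$ and $\tilde z=\zeta(\tilde\omega)$. Since $\pi_\nu(l)\le nl$, we have $\|z-\tilde z\|\le C2^{-i/n}$. Choose $c\notin\Lambda$ with $|c-z_{n-1}|\le2^{-i/n}$. Let $z^c$ and $\tilde z^c$ be obtained from $z$ and $\tilde z$ by replacing the $(n-1)$th coordinate with $c$.

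The path $z\to z^c\to\tilde z^c\to\tilde z$ has length at most $C2^{-i/n}$. The first and the last coordinate are constant on each outer segment, so these segments lie in $\Omega(Z)$ by (12). On the middle segment the $(n-1)$th coordinate equals $c\notin\Lambda$. As $k\ge2$, no point of this segment shares its last $k$ coordinates with a point of $Z$, so this segment lies in $\Omega(Z)$ too.

Lemmas 4.2 and 4.1(ii) give a bounded Lipschitz map $F$ of class $C^1$ with $Z\subseteq E_{\varepsilon,\infty}$. □

**Remark 4.5.** For $k=1$ and $\varepsilon>0$, the construction of $\zeta$ and of the paths uses only $\alpha<n$. Taking an integer $\alpha=r\in\{1,\dots,n-1\}$, we obtain a $C^r$ operator with
$$\dim_HE_{\varepsilon,\infty}\ge n-r/n>n-1 .$$
So for $n\ge2$ the last assertion of Proposition 3.5 fails for $C^{n-1}$ operators. We have not determined the exact worst case for $C^r$ operators with $2\le r<\infty$.

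**Remark 4.6.** The operators constructed for $k\ge1$ are nonconstant, but constant outside a cube. They are therefore not monotone. The duality theorems of [2,3] assume no monotonicity, and our sharpness statements refer to that generality.

### 4.3. The role of the hypotheses

The following elementary examples show that Theorem 3.2(iii) needs a positive tolerance, lower semicontinuity and a finite dimensional primal space. We write $\delta_U$ for the indicator function of a set $U$.

**Example 4.7.** On $\mathbb R^n\times\mathbb R$, let $\Phi(x,y)=-\sqrt y$ for $y\ge0$ and $\Phi(x,y)=+\infty$ otherwise. Let $F$ be the identity. Then $\varphi=0$ and $P_0=\mathbb R^n$. The conjugate $\Phi^*(p,y^*)$ is finite only for $p=0$ and $y^*<0$, where it equals $1/(4|y^*|)>0$. By (2), $D_0=\emptyset$. So with tolerance zero, duality can fail for every right-hand side.

**Example 4.8.** Let $\Phi=\delta_U$ with $U=(\mathbb R^n\times(0,\infty))\cup\{(0,0)\}$, and let $F=0$. The function $\Phi$ is proper and convex, but not lower semicontinuous. Since $\varphi=\delta_{\{0\}}$, we have $P_0=\mathbb R^n$. Since $\operatorname{dom}\Phi^*=\{0\}\times(-\infty,0]$, we have $D_\eta=\{0\}$ for every $\eta$. It is shown in [3] that lower semicontinuity can be dropped from the primal-to-dual implication under a suitable regularity condition. The two hypotheses cannot be dropped together, even for almost every $z$.

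**Example 4.9.** Replace $\mathbb R^n$ and $Y$ by $\ell^2$. Let $Ax=(x_i/i)_{i\ge1}$ and $\Phi(x,y)=\delta_{\{0\}}(Ax+y)$, and let $F$ be any single-valued operator. The equivalences (1) and (2) remain valid and give $P_0=\ell^2$ and $D_\eta=F(0)+\operatorname{Im}A^*$ for every $\eta\ge0$. The latter set is a countable union of compact sets, hence meagre. In the infinite dimensional setting of [3], deleting the regularity condition can therefore destroy duality on a residual set of right-hand sides.
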